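\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\inj}{inj}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\diff}{\,\mathrm{d}}

\title{Network geometry retained by replica-mean-fields of continuous-time fragmentation-interaction-aggregation processes with identical nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica-mean-fields simplify network dynamics while keeping part of the geometry of the network. We determine which part, for networks of identical nodes observed at one node over a finite time interval. Intensities may grow linearly in the number of arrivals, which covers continuous-time fragmentation-interaction-aggregation processes with bounded independent initial conditions. We show that the law of the observed node in the $M$-replica system has an expansion to all orders in $1/M$, in total variation. Two networks have the same expansion up to order $M^{-k}$ for all node dynamics if and only if they have the same homomorphism counts for all upstream motifs with at most $k$ independent cycles. Each order sees strictly more than the previous ones. For networks of $K$ nodes, the order needed in the worst case to determine the upstream graph is at least linear in $K$ and at most $K\log_2K$. In contrast, as the node dynamics vary, the exact laws for any one $M\geq3$ determine the upstream graph, while those for $M=2$ determine only its bipartite double cover.
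\end{abstract}

\section{Introduction}

\subsection*{Motivation}

In networks of neurons or of queues, nodes act on one another through discrete events, and the activity of a node depends on the graph along which these events travel. This dependence can rarely be computed. The classical mean-field regime makes computations possible by averaging over a large, densely connected population, so that little of the graph survives.

The replica-mean-field (RMF) construction was brought to neural networks by Baccelli and Taillefumier \cite{BT} as a less destructive simplification. One takes $M$ copies of the network and sends each interaction to the prescribed node of another copy, chosen at random. When $M\to\infty$, the nodes become independent and their inputs become Poisson processes. This regime is called the Poisson Hypothesis. Convergence was proved in discrete time in \cite{BDT} and for the Galves-L\"ocherbach model in \cite{D24}. Davydov \cite{D23} then introduced the class of continuous-time fragmentation-interaction-aggregation processes (cFIAPs), and gave the rate $M^{-1/2}$ for one-time marginals on some time interval. Quadratic dynamics are treated in \cite{AD}, with the same rate.

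Part of the geometry is still lost in the limit. For instance, all directed rings of identical nodes behave alike under the Poisson Hypothesis, whatever their length. It is therefore natural to ask which features of the graph the RMF dynamics retain, and at which order in $1/M$ each feature appears. The aim of this work is to answer this question. The generality of the cFIAP class is what makes an exact answer possible: its time-dependent interaction and fragmentation functions allow the nodes to count motifs.

Expansions in the inverse system size are known for other mean-field models \cite{PP,Rub}. In the physics literature, corrections are organized by numbers of loops, both for spiking networks \cite{Ock} and for the $M$-layer construction \cite{Alt}, in which copies are rewired once and for all. The latter is the closest precedent for one direction of our result, that order $k$ involves at most $k$ cycles. We prove this direction on path space for RMF dynamics. We also prove the converse, that every upstream motif with $k$ cycles is detected at order $k$, for which we know of no precedent.

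The answer is expressed through homomorphism counts. Counts from all graphs characterize isomorphism \cite{L67}, and counts from graphs of bounded treewidth characterize the Weisfeiler-Leman tests \cite{Dv,DGR}. RMF dynamics turn out to correspond to a different parameter, the cycle rank.

The remainder of this section defines the model and states the results. Section 2 proves the main theorem, together with the expansion on which it rests. Section 3 examines when the RMF dynamics determine the original network.

\subsection*{Networks of identical nodes and their replica-mean-fields}

\begin{definition}
A \emph{network} is a finite directed graph $G$ without loops or multiple arcs, with a distinguished node $o$, the \emph{root}, which can be reached from every node. Opposite arcs are allowed and count as two arcs. The \emph{rank} of $G$ is its number of independent cycles,
\[
\rk(G)=|E(G)|-|V(G)|+1 .
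\]
\end{definition}

The root is the node that we observe. Nodes from which it cannot be reached have no influence on it, which is why we discard them. For any rooted directed graph $\Gamma$, we write $\Gamma^{\uparrow}$ for the network induced by the vertices from which the root can be reached.

\begin{definition}\label{def_rule}
A \emph{node rule} on $[0,T]$ with constant $L>0$ consists of the law of a random variable $Z$, with values in a standard Borel space, and of a measurable function $\Lambda(t,z,A,N)$, where $A$ and $N$ are finite subsets of $[0,t)$, such that
\[
0\leq\Lambda(t,z,A,N)\leq L(1+|A|).
\]
The rule is \emph{bounded by $L$} if $\Lambda\leq L$.
\end{definition}

\begin{definition}
Let $M\geq2$. The \emph{$M$-replica dynamics} on $G$ take place on the \emph{sites} $x=(m,i)\in\{1,\dots,M\}\times V(G)$. We say that $x$ lies over the node $i$. Each site has an independent copy $Z_x$ of $Z$, an arrival process $A_x$, and a departure process $N_x$ with stochastic intensity
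\[
\lambda_x(t)=\Lambda\big(t,Z_x,A_x\cap[0,t),N_x\cap[0,t)\big).
\]
For each arc $j\to i$, a departure from $(n,j)$ causes an arrival at $(m,i)$, where $m$ is uniform on $\{1,\dots,M\}\setminus\{n\}$ and independent of everything else. By $M=1$ we mean the original dynamics, in which this arrival takes place at $i$.
\end{definition}

We denote by $P^M_G$ the law of the trajectory $X=(Z_x,A_x,N_x)$ of the root site $x=(1,o)$ on $[0,T]$, and by $\lambda^M_G$ the intensity of that site. Under the \emph{Poisson Hypothesis}, the nodes are independent, and node $i$ follows the rule with Poisson arrivals of intensity $\sum_{j\to i}\beta_j(t)$, where $\beta_j(t)$ is the mean intensity of node $j$.

For $M\geq2$, we set $\eps=1/(M-1)$. We let $G^{[M]}$ be the directed graph on the sites, rooted at $(1,o)$, with an arc $(n,j)\to(m,i)$ whenever $j\to i$ and $n\neq m$. For $M=1$, we set $\eps=1$ and $G^{[1]}=G$.

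\subsection*{Examples of node rules}

\begin{example}
In a cFIAP \cite{D23} with identical nodes and the same interaction function $h$ on every arc, the intensity solves
\begin{equation}\label{eq_cfiap}
\begin{split}
\lambda(t)=Z&+f\Big(\int_{[0,t)}h(s)A(\mathrm{d}s)\Big)+\int_{[0,t)}\big(g(s,\lambda(s))-\lambda(s)\big)N(\mathrm{d}s)\\
&+\int_0^t\big(\sigma(s,\lambda(s))-\lambda(s)\big)\diff s .
\end{split}
\end{equation}
Here $h$ is bounded, $f$ is Lipschitz with $f(0)=0$, $g(s,y)\leq y$ and $\sigma(s,y)\leq y$. If $Z$ is bounded and \eqref{eq_cfiap} defines a nonnegative intensity, this is a node rule, since the last two terms are nonpositive.
\end{example}

\begin{example}
In the excitatory Galves-L\"ocherbach model, $\lambda$ increases by $\mu$ at arrivals, is reset to $r$ at departures and relaxes to $b$ in between. As $\lambda\leq\max(Z,r,b)+\mu|A|$, this is a node rule when $Z$ is bounded.
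\end{example}

\begin{example}
We call a cFIAP \emph{elementary} if $Z\geq0$ takes finitely many values, $f(y)=|y|$, $h$ is a nonnegative step function, $0\leq g(s,y)\leq y$ and $\sigma(s,y)=y$. Such a process is purely excitatory, aggregates linearly and has no drift.
\end{example}

\subsection*{The main result}

A \emph{homomorphism} between rooted directed graphs is a map on vertices that sends the root to the root and arcs to arcs. Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$, and $\inj(F,G)$ the number of injective ones. We write
\[
G\equiv_kH\quad\text{if}\quad\hom(F,G)=\hom(F,H)\text{ for every network $F$ with }\rk(F)\leq k .
\]
We think of $F$ as a motif upstream of the root. For a signed measure $\nu$, let $\|\nu\|=\sup_{|\phi|\leq1}|\nu(\phi)|$ be its total variation norm.

\begin{theorem}\label{th_main}
Let $G$ and $H$ be networks and let $k\geq0$. The following are equivalent:
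\begin{enumerate}
\item $G\equiv_kH$;
\item for every $T$ and every node rule on $[0,T]$, $\|P^M_G-P^M_H\|=O(M^{-k-1})$;
\item for every elementary cFIAP, $\E\lambda^M_G(1)-\E\lambda^M_H(1)=o(M^{-k})$.
\end{enumerate}
\end{theorem}

Motifs of rank $0$ are trees, so the Poisson Hypothesis retains exactly the tree counts. In particular, it does not separate two networks in which every node has $d$ incoming arcs. A motif of rank $1$ has either a feedback loop through the root or one node with two outgoing arcs. The first correction adds exactly the counts of these motifs.

Theorem \ref{th_main} rests on the following expansion. For the rules considered here, its case $k=0$ gives the Poisson Hypothesis at rate $1/M$, on path space and for every horizon.

\begin{theorem}\label{th_exp}
Consider a node rule on $[0,T]$ with constant $L$ and a network $G$ with at most $K$ nodes. There exist finite signed measures $(\nu_{r,G})_{r\geq0}$ such that:
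\begin{enumerate}
\item for all $k\geq0$ and $M\geq2$,
\[
\Big\|P^M_G-\sum_{r=0}^k\eps^r\nu_{r,G}\Big\|\leq C(k,K,LT)\,\eps^{k+1};
\]
\item $\nu_{0,G}$ is the law of the root under the Poisson Hypothesis;
\item if $G\equiv_rH$, then $\nu_{r,G}=\nu_{r,H}$.
\end{enumerate}
\end{theorem}

The last two results say when the whole network is retained.

\begin{theorem}\label{th_orders}
\begin{enumerate}
\item For every $k\geq1$, there exist networks $G$ and $H$ with at most $8k+3$ nodes, and in- and out-degrees at most $6$, such that $G\equiv_{k-1}H$ and $G\not\equiv_kH$.
\item If $G$ and $H$ have at most $K$ nodes and $G\equiv_kH$ for $k=\lfloor(K-1)\log_2K\rfloor$, then $G$ and $H$ are isomorphic.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th_fixed}
Fix $M\geq1$ and two networks $G$ and $H$. The following are equivalent:
\begin{enumerate}
\item $G\cong H$ if $M\neq2$, and $(G^{[2]})^\uparrow\cong(H^{[2]})^\uparrow$ if $M=2$;
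\item $P^M_G=P^M_H$ for every $T$ and every node rule on $[0,T]$;
\item $\E\lambda^M_G(1)=\E\lambda^M_H(1)$ for every elementary cFIAP.
\end{enumerate}
\end{theorem}

For example, the directed rings with $3$ and $6$ nodes are separated by the original dynamics and by every $M\geq3$. They are separated neither by two replicas nor by the Poisson Hypothesis.

The statements that two networks agree apply to every node rule, including the Galves-L\"ocherbach model. The statements that they can be separated use time-dependent functions $h$ and $g$. We do not claim that the Galves-L\"ocherbach model alone detects every motif. We also leave open the logarithmic gap in Theorem \ref{th_orders}.

\section{Proof of the main theorem}

We first show that, for bounded rules, expectations are mixtures of polynomials in $\eps$ whose coefficients are combinations of homomorphism counts. We deduce Theorem \ref{th_exp} from this. We then construct elementary cFIAPs that count a given motif. Throughout, $K$ bounds the number of nodes of the networks being compared.

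\subsection*{Backward exploration}

Let $M\geq2$ and consider a rule bounded by $L$. We use a Poisson embedding \cite{BM}, explored backward in time as in the interaction graphs of Graham and M\'el\'eard \cite{GM}.

Give each site an independent Poisson process of \emph{proposals} with rate $L$. Each proposal carries a uniform mark $U\in(0,1)$ and a set of \emph{targets}, drawn according to the routing. A proposal of $x$ at time $t$ is a departure if $LU\leq\lambda_x(t)$, and it then causes arrivals at its targets. The probability that all sites of a set $C$ are targets of a given proposal of $x$ is
\[
W(x,C)=\eps^{|C|}\,\mathbf 1\{x\to y\text{ for all }y\in C\}\,\mathbf 1\{\text{the sites of $C$ lie over distinct nodes}\},
\]
where arcs are those of $G^{[M]}$. By inclusion-exclusion, the probability that the targets lying in a set $S$ form exactly the set $B$ is
\begin{equation}\label{eq_pi}
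\pi_S(x,B)=\sum_{B\subset C\subset S}(-1)^{|C\setminus B|}W(x,C).
\end{equation}

Start at time $T$ with $S=\{(1,o)\}$ and let time decrease. A proposal of $x$ is \emph{recorded} if $x\in S$ or if it has a target in $S$. We then write down $(x,B)$, where $B$ is its set of targets in $S$, and we add $x$ to $S$. Records occur at rate $LR(S)$, where
\begin{equation}\label{eq_R}
R(S)=|S|+\sum_{x\notin S}\ \sum_{\emptyset\neq C\subset S}(-1)^{|C|+1}W(x,C).
\end{equation}
Since $\sum_xW(x,\{y\})$ is the in-degree of the node under $y$, a union bound gives $R(S)\leq K|S|$.

We also insert \emph{idle} records, which change nothing. After $j-1$ records of either kind we have $|S|\leq j$, and we let idle records occur at rate $L(Kj-R(S))$. The total rate is then $LKj$, whatever $S$ is. Hence the record times are those of a Yule process, independent of the sequence of contents. The number $J$ of records in $[0,T]$ satisfies
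\begin{equation}\label{eq_J}
\P(J=n)=e^{-KLT}(1-e^{-KLT})^n,\qquad\E[(J+1)^a]\leq a!\,e^{aKLT}\quad(a\in\mathbb N).
\end{equation}
The $j$th record is $(x,B)$ with probability $\pi_S(x,B)/(Kj)$, and is idle with probability $1-R(S)/(Kj)$.

Name the sites $0,1,2,\dots$ in their order of entry into $S$. Replacing sites by names turns the first $n$ records into a \emph{word} $w$, which belongs to a finite set independent of $G$ and $M$. Let $p^M_G(w)$ be its probability.

If a site enters $S$ at time $\tau$, all its proposals in $[0,\tau]$ are recorded, and so are all proposals in $[0,\tau)$ that target it. Reading the records forward in time, we can thus compute $X$ from the word, the record times, the marks $U$ of the recorded proposals and the variables $Z$ of the named sites. The exploration never looks at these marks and variables. Therefore, for bounded $\phi$,
\begin{equation}\label{eq_words}
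\E[\phi(X)\mid J=n]=\sum_{|w|=n}p^M_G(w)\,\mu_w(\phi),
\end{equation}
where the probability measures $\mu_w$ depend neither on $G$ nor on $M$.

\begin{lemma}\label{lem_poly}
For every word $w$ of length $n$, there exist polynomials $q_{w,F}$, indexed by finitely many networks $F$, such that
\[
p^M_G(w)=\sum_Fq_{w,F}(\eps)\hom(F,G)
\]
for all $M\geq2$ and all $G$ with at most $K$ nodes. Each $q_{w,F}$ has degree at most $Kn$ and is divisible by $\eps^{\rk(F)}$.
\end{lemma}

\begin{proof}
The probability $p^M_G(w)$ is a sum, over injective root-preserving maps from names to sites, of products of $n$ transition probabilities. Expand these using \eqref{eq_pi} and \eqref{eq_R}, keeping only the sets with $|C|\leq K$, since the others contribute zero. Treat each summation variable $x$ coming from \eqref{eq_R} as an additional name. For each factor $W(x,C)$, draw an arc from the name of $x$ to each name in $C$.

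We obtain a linear combination, with coefficients independent of $G$ and $M$, of terms
\[
\eps^{|E(D)|}\,\#\{\text{homomorphisms }\kappa:D\to G^{[M]}\text{ satisfying certain constraints}\}.
\]
Here $D$ is a rooted directed multigraph with at most $Kn$ arcs. Its root can be reached from every vertex, because each new name comes with an arc to an earlier one. The constraints are of two types:
\begin{itemize}
\item[(a)] $\kappa(b)\neq\kappa(b')$;
\item[(b)] $\kappa(b)$ and $\kappa(b')$ lie over different nodes, where $b$ and $b'$ are the heads of two arcs with a common tail.
\end{itemize}
Write the indicator of each constraint as one minus the indicator of an equality, and expand again. In each resulting term, the equalities of type (a) identify vertices of $D$ and give a multigraph $D'$ with the same number of arcs. Those of type (b) identify further vertices, but only for the node coordinate of $\kappa$. Let $F$ be the graph obtained after all identifications, with parallel arcs merged. The term equals
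\[
\eps^{|E(D')|}\,\chi_{D'}(M)\,\hom(F,G),
\]
where $\chi_{D'}(M)$ counts the proper colorings of $D'$ with $M$ colors in which the root has color $1$.

If $F$ has a loop, the term vanishes. Otherwise $F$ is a network, and $\chi_{D'}$, the chromatic polynomial divided by $M$, is a polynomial of degree $|V(D')|-1$ in $M=1+1/\eps$. Hence $\eps^{|E(D')|}\chi_{D'}(M)$ is a polynomial in $\eps$ of degree at most $Kn$, divisible by $\eps^\rho$, where $\rho=|E(D')|-|V(D')|+1\geq0$.

Finally, an identification of type (b) that removes a vertex also makes two distinct arcs parallel. After merging, it has removed at least one arc. Thus $\rk(F)\leq\rho$.
\end{proof}

\subsection*{Expansion for bounded rules}

We do not estimate the many signed terms above. Instead, we use the polynomial method in the form developed for random matrices by Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}. The next lemma is their argument, which we recall.

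\begin{lemma}\label{lem_markov}
Let $q(y)=\sum_rq_ry^r$ be a real polynomial of degree at most $d$, where $d\geq1$, such that $|q(1/m)|\leq b$ for all integers $m\geq1$. Let $\theta=4d^4$. Then, for all $r,k\geq0$ and $m\geq1$,
\[
|q_r|\leq2b\,\theta^r,\qquad\Big|q(1/m)-\sum_{r\leq k}q_rm^{-r}\Big|\leq3b\,(\theta/m)^{k+1}.
\]
\end{lemma}

\begin{proof}
Let $I=[0,1/(2d^2)]$. Markov's inequality for polynomials states that $\sup_I|q'|\leq(2d^2/|I|)\sup_I|q|=\theta\sup_I|q|$. Every point of $I$ is within $1/(2\theta)$ of some $1/m\in I$, so $\sup_I|q|\leq b+\frac12\sup_I|q|$. Iterating Markov's inequality gives $\sup_I|q^{(r)}|\leq2b\theta^r$. This proves the first bound, and Taylor's formula proves the second when $1/m\in I$. Otherwise $\theta/m\geq2$, and the left-hand side is at most $b+2b\sum_{r\leq k}(\theta/m)^r\leq3b(\theta/m)^{k+1}$.
\end{proof}

\begin{lemma}\label{lem_bounded}
For a rule bounded by $L$, there exist finite signed measures $\nu_{r,G}$ satisfying statements 2 and 3 of Theorem \ref{th_exp} and the following bounds, where $\theta_n=4K^4(n+1)^4$. First, $\|\nu_{r,G}\|\leq2\E[\theta_J^r]$. Second, if $\phi$ is bounded and $|\E[\phi(X)\mid J=n]|\leq b_n$ for all $n$ and all $M\geq2$, then
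\begin{equation}\label{eq_bounded}
\Big|P^M_G(\phi)-\sum_{r\leq k}\eps^r\nu_{r,G}(\phi)\Big|\leq3\,\eps^{k+1}\E\big[b_J\theta_J^{k+1}\big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq_words} and Lemma \ref{lem_poly}, the law of $X$ given $J=n$ is a polynomial $\sum_{r\leq Kn}\eps^r\nu_{r,n}$ whose coefficients are signed measures. Lemma \ref{lem_markov}, applied to each $|\phi|\leq1$, gives $\|\nu_{r,n}\|\leq2\theta_n^r$. By \eqref{eq_J}, the series $\nu_{r,G}=\sum_n\P(J=n)\nu_{r,n}$ converges in norm. Averaging the bounds of Lemma \ref{lem_markov} over $J$ gives both estimates. By Lemma \ref{lem_poly}, $\nu_{r,n}$ depends on $G$ only through the numbers $\hom(F,G)$ with $\rk(F)\leq r$. This gives statement 3.

To identify $\nu_{0,G}$, let $M\to\infty$. With probability tending to one, each recorded proposal either belongs to a site of $S$ and has no target in $S$, or belongs to a new site and has exactly one target in $S$. In the limit, a site over $i$ is targeted from node $j$ at rate $L$ for each arc $j\to i$. The limiting exploration is thus a branching process, in which these proposals start independent subtrees. Such a proposal at time $t$ is a departure with probability $\beta_j(t)/L$, where $\beta_j(t)$ is the mean intensity at time $t$ in the branching construction rooted at $j$. By independent thinning, the arrivals are Poisson with intensity $\sum_{j\to i}\beta_j(t)$. They are independent of the variable $Z$ and of the proposals of the receiving site. This is the Poisson Hypothesis.
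\end{proof}

\subsection*{Expansion for rules with linear growth}

\begin{lemma}\label{lem_tail}
Consider a node rule with constant $L$, and let $M\geq2$. There exists $c=c(K,LT)$ such that $\E[|A_x|^2]\leq cM^2$ for all sites $x$, and
\[
\P\big(\max_x|A_x|>\ell\big)\leq e^{-M}+KM\,t_\ell ,
\]
where $t_\ell$ is the probability that a Poisson variable of mean $c$ exceeds $\ell$.
\end{lemma}

\begin{proof}
Let $Y(t)$ be $M$ plus the total number of departures up to time $t$. Each departure causes at most $K$ arrivals, so the total intensity is at most $KLY(t-)$. Hence $Y(T)$ is dominated by a Yule process started from $M$ individuals, that is, by a sum of $M$ independent geometric variables of mean $e^{KLT}$. In particular, there is no explosion. As $|A_x|\leq Y(T)$, the first bound follows. Chernoff's inequality gives $\P(Y(T)>\gamma M)\leq e^{-M}$ for some $\gamma=\gamma(KLT)$. While $Y\leq\gamma M$, the arrival intensity at any site is at most $\eps KL\gamma M\leq2KL\gamma$. A union bound over the sites concludes the proof.
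\end{proof}

\begin{proof}[Proof of Theorem \ref{th_exp}]
For $\ell\in\mathbb N$, let $P^{M,\ell}$ and $\nu^\ell_r$ be the law and the coefficients for the bounded rule $\min(\Lambda,L(1+\ell))$. The truncated and original dynamics can be coupled so as to agree unless some site has more than $\ell$ arrivals. Lemmas \ref{lem_bounded} and \ref{lem_tail} and \eqref{eq_J} give
\begin{equation}\label{eq_trunc}
\Big\|P^M_G-\sum_{r\leq k}\eps^r\nu_r^\ell\Big\|\leq C\big(e^{c_k\ell}\eps^{k+1}+e^{-M}+Mt_\ell\big),\qquad c_k=4(k+1)KLT.
\end{equation}
Here and below, constants depend on the rule only through $LT$.

We claim that $\nu_r^\ell$ converges faster than any exponential when $\ell\to\infty$. Fix $r$ and $a>0$, and let $m=\lceil e^{a\ell}\rceil$. Apply \eqref{eq_trunc} with $k=r$, at the levels $\ell$ and $\ell+1$, for $M=1+jm$ with $1\leq j\leq r+1$. This bounds the values of the polynomial
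\[
y\longmapsto\sum_{s\leq r}y^sm^{-s}(\nu_s^{\ell+1}-\nu_s^\ell)
\]
at the points $1,\frac12,\dots,\frac1{r+1}$. Its coefficient of degree $r$ is a fixed linear combination of these values. Since $t_\ell$ decays faster than any exponential,
\[
\|\nu_r^{\ell+1}-\nu_r^\ell\|\leq C\big(e^{c_r\ell}m^{-1}+m^re^{-m}+m^{r+1}t_\ell\big)\leq C_a\,e^{(c_r-a)\ell}.
\]
As $a$ is arbitrary, the claim follows. Let $\nu_{r,G}$ be the limit.

Now apply \eqref{eq_trunc} at order $k+1$ with $\ell=\lceil(\log M)/c_{k+1}\rceil$. The right-hand side is $O(\eps^{k+1})$. The norm of $\nu^\ell_{k+1}$ is bounded, and $\|\nu_r^\ell-\nu_{r,G}\|$ decays faster than any power of $M$. This proves statement 1. Statement 3 passes to the limit in $\ell$.

For statement 2, let $\beta_i^\ell$ be the mean intensities for the truncated rule under the Poisson Hypothesis. They satisfy $\beta_i^\ell(t)\leq L(1+\sum_{j\to i}\int_0^t\beta_j^\ell)$, so they are bounded uniformly in $\ell$ by Gr\"onwall's lemma. The numbers of arrivals are thus dominated by a fixed Poisson variable. The convergence of $\nu_0^\ell$, applied with each node $i$ as the root, then shows that $\beta_i^\ell(t)$ converges to the mean intensity $\beta_i(t)$ under the limiting law. Hence the arrivals at $i$ converge in total variation to a Poisson process of intensity $\sum_{j\to i}\beta_j$, and the probability that the truncation is used tends to zero. The limiting laws therefore satisfy the Poisson Hypothesis.
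\end{proof}

\subsection*{Counting motifs with elementary cFIAPs}

Fix a network $F$ with vertices $1,\dots,v$, where $v\geq2$ and $1$ is the root. Choose a spanning tree oriented toward the root. List the arcs of $F$ as $a_l\to b_l$, $1\leq l\leq n$, with the arcs outside the tree first, and then the tree arcs by decreasing depth of their tails. For every $b\neq1$, all arcs entering $b$ then precede the tree arc leaving $b$.

We define a \emph{test rule} on $[0,n]$, in the spirit of color-coding \cite{AYZ}. Let $0<p<1/v$. Each site initially takes each \emph{role} $z\in\{1,\dots,v\}$ with probability $p$, and role $0$ otherwise. During \emph{round} $l$, the interval $(l-1,l]$, a site has intensity $1$ if its current role is $a_l$, and intensity $0$ otherwise. At the end of the round, a site with role $z$ that had $c$ arrivals during the round takes the role
\[
u_l(z,c)=\begin{cases}0&\text{if $z=b_l$ and $c=0$,}\\z&\text{otherwise.}\end{cases}
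\]
Let $\phi_F(X)$ be the indicator that the root site has role $1$ after round $n$.

\begin{lemma}\label{lem_test}
For the test rule and every $M\geq1$,
\[
\lim_{p\to0}p^{-v}P^M_G(\phi_F)=(1-e^{-\eps})^n\inj(F,G^{[M]}).
\]
Moreover, $\E[\phi_F(X)\mid J=j]\leq((j+1)p)^v$ for all $j\geq0$ and $M\geq2$.
\end{lemma}

\begin{proof}
Suppose that $\phi_F=1$. For each tree arc $a\to1$, the root site had an arrival in the corresponding round, from a site that still held role $a$. That site had arrivals in the rounds of all tree arcs entering $a$, which come earlier, and so on down the tree. Thus every role in $\{1,\dots,v\}$ is initially held by some site. When $M\geq2$, these sites are all named in the exploration. There are at most $J+1$ named sites and their roles are independent of the exploration, which gives the second claim.

For fixed $M$, initial conditions with more than $v$ nonzero roles have probability $O(p^{v+1})$. It remains to consider those in which each role $z\geq1$ is held by exactly one site $\kappa(z)$, with $\kappa(1)$ the root site. Each has probability $p^v(1+O(p))$. In this case, $\phi_F=1$ if and only if $\kappa(b_l)$ has an arrival in round $l$ for every $l$, because the loss of a role propagates along the tree to the root. Given success in the earlier rounds, round $l$ succeeds with probability $1-e^{-\eps}$ if $\kappa(a_l)\to\kappa(b_l)$ is an arc of $G^{[M]}$, and fails otherwise.
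\end{proof}

The test rule is not a cFIAP, since a node of a cFIAP has no variable in which to keep its role. We will encode the role in the value of the intensity. Fragmentation can only lower this value, so successive rounds will use decreasing scales.

Let $\delta<1/(2v)$ be a positive rational and let $\alpha_l=\delta^{2l}$. For $l\leq n$, set $y_l(a_l)=1$ and $y_l(z)=\delta z$ for $z\neq a_l$. Set $y_{n+1}(z)=\mathbf 1\{z=1\}$. For $l\leq n$, the numbers $y_l(z)+\sqrt2\,\delta c$, with $0\leq z\leq v$ and $c\in\{0,1,\dots\}$, are distinct because $\sqrt2$ is irrational. The nonzero ones are at least $\delta$. We can thus define
\[
g_l(y)=\begin{cases}
y&\text{if }y<\delta\alpha_l,\\
\alpha_{l+1}\,y_{l+1}(u_l(z,c))&\text{if }y=\alpha_l\big(y_l(z)+\sqrt2\,\delta c\big)\geq\delta\alpha_l,\\
0&\text{otherwise.}
\end{cases}
\]
Since $\alpha_{l+1}<\delta\alpha_l$, we have $0\leq g_l(y)\leq y$ and $g_l\circ g_l=g_l$ on $\mathbb R^+$.

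Given $\Theta>0$, define an elementary cFIAP as follows. The initial value is $\alpha_1y_1(z)$, where $z$ is a random role as above. For $l=1,\dots,n$ in turn, time runs through
\begin{itemize}
\item a round of length $1/\alpha_l$, during which $h(s)=\sqrt2\,\delta\alpha_l$ and $g(s,y)=y$;
\item a pause of length $\Theta$, during which $h(s)=0$ and $g(s,y)=g_l(y)$.
\end{itemize}
Let $T'$ be the total duration, and set
\[
m^M_G(\delta,\Theta)=\E\lambda^M_G(T')/\alpha_{n+1}.
\]
The change of scale $t\mapsto T'\lambda(T't)$ gives another elementary cFIAP. Thus $m^M_G(\delta,\Theta)$ is the mean intensity at time $1$ of an elementary cFIAP, up to a factor independent of $G$ and $M$.

We also need an intermediate rule $\mathcal R_\delta$ on $[0,n]$. It updates roles like the test rule, but its intensity in round $l$ is $y_l(z)+\sqrt2\,\delta c$, where $z$ is the current role and $c$ is the number of arrivals so far in the round. It has constant $L=1$.

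\begin{lemma}\label{lem_sim}
\begin{enumerate}
\item For $\Theta\geq1/\alpha_{n+1}$, we have $m^M_G(\delta,\Theta)=P^M_G(\psi)$ for a node rule $\mathcal R_{\delta,\Theta}$ on $[0,n]$ with constant $\alpha_1/\alpha_n$ and a function $0\leq\psi\leq2$. Neither depends on $G$ or $M$.
\item For fixed $M\geq1$, when $\Theta\to\infty$, $m^M_G(\delta,\Theta)$ converges to $P^M_G(\phi_F)$ computed for $\mathcal R_\delta$.
\item For fixed $M\geq1$, when $\delta\to0$, the latter converges to $P^M_G(\phi_F)$ computed for the test rule.
\end{enumerate}
\end{lemma}

\begin{proof}
Arrivals have no effect during a pause. Pause $l$ therefore acts independently on each site: it replaces the value $y$ by $g_l(y)$ with probability $1-e^{-y\Theta}$, and otherwise leaves it unchanged. These choices can be made with uniform variables included in $Z$. Deleting the pauses and rescaling each round to unit length gives a node rule $\mathcal R_{\delta,\Theta}$, whose intensity is at most $\alpha_1(1+|A|)/\alpha_n$.

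The unscaled value $Y$ of the root site at the end of round $n$ is a function of $X$, and it lies in $\{0\}\cup[\delta\alpha_n,\infty)$. Averaging over the last pause gives statement 1 with
\[
\psi=\big(Ye^{-Y\Theta}+(1-e^{-Y\Theta})g_n(Y)\big)/\alpha_{n+1}.
\]
Indeed, $Ye^{-Y\Theta}\leq1/\Theta$ and $g_n(Y)\leq\alpha_{n+1}$.

The probability that some site with a positive value has no departure during some pause is at most $KMn\,e^{-\delta\alpha_n\Theta}$. Outside this event, by induction on $l$, a site with role $z$ starts round $l$ at the value $\alpha_ly_l(z)$. The dynamics are then those of $\mathcal R_\delta$, and $g_n(Y)=\alpha_{n+1}\phi_F$. This gives statement 2.

For statement 3, couple $\mathcal R_\delta$ and the test rule through the same roles, Poisson embeddings and routings. As long as they agree, the intensities at $x$ differ by at most $\delta(v+\sqrt2|A_x|)$, and $\E|A_x|\leq Kn$ under the test rule. They therefore disagree with probability $O(\delta)$.
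\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
Statement 1 implies statement 2 by Theorem \ref{th_exp}.

Assume statement 2. The intensity of the root site at time $1$ is a function of $X$ bounded by $L(1+|A|)$. The event $\{|A|\leq\sqrt M\}$ contributes $O(M^{-k-1/2})$ to the difference of the means. By the Cauchy-Schwarz inequality and Lemma \ref{lem_tail}, the contribution of its complement decays faster than any power of $M$. This gives statement 3.

Assume statement 3, and let $F$ be as above, with $\rk(F)=n-v+1\leq k$. (The motif with one vertex always has count $1$.) For a given rule and a function $|\phi|\leq2$, write $\Delta_M=P^M_G(\phi)-P^M_H(\phi)$. If $\Delta_M=o(\eps^k)$, the two expansions agree on $\phi$ up to order $k$. For a rule on $[0,n]$ with constant $L$, Theorem \ref{th_exp} therefore gives
\begin{equation}\label{eq_upgrade}
\Delta_M=o(\eps^k)\quad\Longrightarrow\quad|\Delta_M|\leq4\,C(k,K,Ln)\,\eps^{k+1}\ \text{ for all }M\geq2 .
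\end{equation}
This uniformity allows us to take limits at fixed $M$.

By assumption, \eqref{eq_upgrade} applies to $(\mathcal R_{\delta,\Theta},\psi)$, with a constant independent of $\Theta$. Letting $\Theta\to\infty$ shows that $\Delta_M=O(\eps^{k+1})$ for $(\mathcal R_\delta,\phi_F)$. Hence \eqref{eq_upgrade} applies to this pair, with a constant independent of $\delta$. Letting $\delta\to0$ shows that $\Delta_M=O(\eps^{k+1})$ for the test rule and $\phi_F$.

For the test rule, the two expansions thus agree on $\phi_F$ up to order $k$. Now \eqref{eq_bounded}, with $b_j=((j+1)p)^v$, gives $|\Delta_M|\leq C'p^v\eps^{k+1}$, where $C'$ depends neither on $p$ nor on $M$. Dividing by $p^v$ and letting $p\to0$, we obtain
\begin{equation}\label{eq_inj}
(1-e^{-\eps})^n\,\big|\inj(F,G^{[M]})-\inj(F,H^{[M]})\big|\leq C'\eps^{k+1}.
\end{equation}
A homomorphism from $F$ to $G$ lifts to at most $M^{v-1}$ injective homomorphisms into $G^{[M]}$, and to at least $(M-1)\cdots(M-v+1)$ of them. The left-hand side of \eqref{eq_inj} is therefore
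\[
\eps^{\rk(F)}\big(|\hom(F,G)-\hom(F,H)|+O(\eps)\big).
\]
As $\rk(F)\leq k$, the two counts are equal.
\end{proof}

\section{Link between the RMF dynamics and the original network}

We will use two classical facts \cite{L67}. First, two finite directed graphs with injective homomorphisms in both directions are isomorphic. Second, by inclusion-exclusion, $\inj(F,\cdot)$ is a fixed linear combination of the functions $\hom(F',\cdot)$, where $F'$ ranges over the loopless quotients of $F$. If $F$ is a network, these quotients are networks, and every homomorphism from $F$ to a rooted graph $\Gamma$ takes its values in $\Gamma^\uparrow$.

\subsection*{The number of orders needed}

For the lower bound, we use the construction of Cai, F\"urer and Immerman \cite{CFI}. The version below and its analysis by linear systems are due to Roberson \cite{Rob}. We combine them with a comparison of cycle spaces.

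\begin{proof}[Proof of Theorem \ref{th_orders}, statement 1]
Let $\Gamma$ be the undirected ladder with $k$ squares, with an extra vertex $o$ attached to one corner. Its cycle space over $\mathbb F_2$ has dimension $k$. Let $E(u)$ be the set of edges at $u$. For $\eta:V(\Gamma)\to\mathbb F_2$ with $\eta(o)=0$, let $\Gamma_\eta$ have as vertices the pairs $(u,x)$ with $x\in\mathbb F_2^{E(u)}$ and $\sum_ex_e=\eta(u)$. Join $(u,x)$ and $(u',x')$ by two opposite arcs if $e=uu'$ is an edge and $x_e=x'_e$. The root is $(o,0)$. The graph $\Gamma_\eta$ has $4(2k-1)+2\cdot3+1=8k+3$ vertices, each with at most $6$ neighbors. Fix $u_*\neq o$. Let $G=\Gamma_\eta^\uparrow$ for $\eta=0$, and let $H=\Gamma_\eta^\uparrow$ for $\eta=\mathbf 1_{\{u_*\}}$.

A homomorphism from a network $F$ to $\Gamma_\eta$ consists of a root-preserving map $\psi:V(F)\to V(\Gamma)$ sending arcs to edges, together with a solution of the system
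\begin{align*}
\textstyle\sum_{e\in E(\psi(a))}x_{a,e}&=\eta(\psi(a))&&\text{for each vertex $a$ of $F$,}\\
x_{a,\psi(\gamma)}+x_{b,\psi(\gamma)}&=0&&\text{for each arc $\gamma=(a\to b)$ of $F$.}
\end{align*}
For $G$, the system is homogeneous. For $H$, it thus has either the same number of solutions or none. Hence $\hom(F,G)\neq\hom(F,H)$ if and only if the system for $H$ has no solution for some $\psi$.

Let $F$ be an orientation of $\Gamma$ in which $o$ can be reached from every vertex, and let $\psi$ be the identity. The sum of all equations reads $0=1$. Since $\rk(F)=k$, we have $G\not\equiv_kH$.

Conversely, suppose that the system for $H$ has no solution for some $F$ and $\psi$. Some combination of its equations, with coefficients $y_a,z_\gamma\in\mathbb F_2$, then reads $0=1$. This means that
\[
y_a=\sum_{\gamma\ni a,\ \psi(\gamma)=e}z_\gamma\quad\text{for all $a$ and all }e\in E(\psi(a)),\qquad\sum_{\psi(a)=u_*}y_a=1 .
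\]
Summing the first relation over $\psi^{-1}(u)$ gives $\sum_{\psi(a)=u}y_a=\sum_{\psi(\gamma)=e}z_\gamma$ for every $e\in E(u)$. As $\Gamma$ is connected, all these sums equal $1$. For $c$ in the cycle space of $\Gamma$, set $\hat c_\gamma=z_\gamma c_{\psi(\gamma)}$. Then
\[
\sum_{\gamma\ni a}\hat c_\gamma=y_a\sum_{e\in E(\psi(a))}c_e=0,\qquad\sum_{\psi(\gamma)=e}\hat c_\gamma=c_e .
\]
Thus $c\mapsto\hat c$ is an injective linear map into the cycle space of the undirected multigraph underlying $F$. That space has dimension $\rk(F)$, so $\rk(F)\geq k$. This proves that $G\equiv_{k-1}H$.
\end{proof}

The upper bound adapts the counting idea used by M\"uller for edge reconstruction \cite{Mu}.

\begin{proof}[Proof of Theorem \ref{th_orders}, statement 2]
Suppose that $G\not\cong H$ and $|V(G)|\geq|V(H)|$, so that $|V(G)|\geq2$. Let $F_0$ be a spanning tree of $G$ oriented toward the root. To an injective homomorphism $\kappa$ from $F_0$ to $G$ or to $H$, associate the set $E_\kappa=\{(a,b):\kappa(a)\to\kappa(b)\}\subset V(G)^2$. For $E\subset V(G)^2$, let
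\[
s(E)=\#\{\kappa\text{ into }G:E_\kappa=E\}-\#\{\kappa\text{ into }H:E_\kappa=E\}.
\]
We have $s(E(G))>0$, because a map $\kappa$ into $H$ with $E_\kappa=E(G)$ would be an isomorphism. The support of $s$ has at most $2(K-1)!$ elements.

Choose a pair $(a,b)$ that belongs to some but not all sets of the support, keep the smaller of the two resulting classes, and repeat within that class. After at most $\log_2(2(K-1)!)$ steps, a single set is left. Expanding the indicators of the absent pairs by inclusion-exclusion, we find a set $R$ of at most that many pairs such that $\sum_{E\supset R}s(E)\neq0$.

This sum equals $\inj(F,G)-\inj(F,H)$, where $F$ is $F_0$ with the arcs of $R$ added. Hence $\hom(F',G)\neq\hom(F',H)$ for some loopless quotient $F'$ of $F$. This quotient has at least two vertices and at most $K-1+|R|$ arcs, so
\[
\rk(F')\leq K-1+\log_2((K-1)!)\leq(K-1)\log_2K .
\]
The last step uses $(K-1)!\leq(K/2)^{K-1}$, which is the inequality of arithmetic and geometric means.
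\end{proof}

\subsection*{A fixed number of replicas}

For $M\geq2$, the graph $G^{[M]}$ is the direct product of $G$ with a complete graph. Recovering $G$ from it is a cancellation problem of the kind solved by Lov\'asz \cite{L71}. Since we only have access to the part upstream of the root, we need the following variant. Replacing an edge by a combination of paths is the idea behind the connectors of \cite{LS}.

\begin{lemma}\label{lem_cancel}
If $\hom(F,G)=\hom(F,H)$ for every $3$-colorable network $F$, then the networks $G$ and $H$ are isomorphic.
\end{lemma}

\begin{proof}
Let $\mathsf A$ be the adjacency matrix of $G$, with $\mathsf A_{ji}=1$ if $j\to i$, and let $\omega(i)=\sum_{l=1}^K(\mathsf A^l)_{io}$. A node with an outgoing arc has a walk to $o$ of length between $1$ and $K$. Hence row $i$ of $\mathsf A$ is zero whenever $\omega(i)=0$.

The matrix $\mathsf B=\mathsf A\operatorname{diag}(\omega)\mathsf A^{\top}$ is positive semidefinite, and its range is spanned by the columns $i$ of $\mathsf A$ with $\omega(i)>0$. Choose a polynomial $Q$ with $Q(0)=0$ that equals $1$ at the nonzero eigenvalues of $\mathsf B$ and of the corresponding matrix for $H$. Then $Q(\mathsf B)$ is the orthogonal projection onto this range. So $\mathsf A'=Q(\mathsf B)\mathsf A$ has the same column $i$ as $\mathsf A$ when $\omega(i)>0$, and its row $i$ is zero when $\omega(i)=0$.

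Let $F$ be any network. In the sum over root-preserving maps
\[
\hom(F,G)=\sum_\kappa\prod_{a\to b}\mathsf A_{\kappa(a)\kappa(b)},
\]
replace $\mathsf A$ by $\mathsf A'$ on every arc whose head is not the root. A term in which $\omega(\kappa(b))>0$ for all non-root $b$ is unchanged. Any other term vanishes before and after the replacement, because each non-root vertex has an outgoing arc. The sum is thus unchanged.

Expanding $Q$ and $\omega$ now writes $\hom(F,G)$ as a linear combination of numbers $\hom(F',G)$, and the same formula holds for $H$. Each $F'$ is obtained by replacing every arc $a\to b$ as above by a zigzag
\[
a\to c_1\leftarrow d_1\to c_2\leftarrow\cdots\to c_q\leftarrow d_q\to b,\qquad q\geq1,
\]
and by joining each $c_s$ to the root by a directed path with new inner vertices. Such an $F'$ is a network. Give color $1$ to the root and to the vertices $d_s$, color $2$ to the other vertices of $F$, and color $3$ to the vertices $c_s$. The inner vertices of the paths have two neighbors each and can be colored greedily. Thus $F'$ is $3$-colorable.

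It follows that $\hom(F,G)=\hom(F,H)$, and hence $\inj(F,G)=\inj(F,H)$, for every network $F$. Taking $F=G$ and $F=H$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_fixed}]
Statement 1 clearly implies statement 2 when $M\neq2$. When $M=2$, the routing is deterministic, so the replica dynamics on $G$ are the original dynamics on $G^{[2]}$. The law of the root site then depends only on $(G^{[2]})^\uparrow$. Statement 2 implies statement 3.

Assume statement 3. Lemmas \ref{lem_test} and \ref{lem_sim} give $\inj(F,G^{[M]})=\inj(F,H^{[M]})$ for every network $F$. Taking $F=(G^{[M]})^\uparrow$ and $F=(H^{[M]})^\uparrow$ shows that these two networks are isomorphic. This is statement 1 for $M=1$ and $M=2$. For $M\geq3$, we have
\[
\hom\big(F,(G^{[M]})^\uparrow\big)=\chi_F(M)\hom(F,G)
\]
for every network $F$, and likewise for $H$. Since $\chi_F(M)>0$ when $F$ is $3$-colorable, Lemma \ref{lem_cancel} gives $G\cong H$.
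\end{proof}

\end{document}
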